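\documentclass{article}
\usepackage{amssymb,amsmath,a4wide,theorem,natbib}
\numberwithin{equation}{section}
\newcommand\BE{\mathbb{E}}
\newcommand\BP{\mathbb{P}}
\newcommand\BZ{\mathbb{Z}}
\newcommand\BR{\mathbb{R}}
\newcommand\MISE{\mathrm{MISE}}
\newcommand\Var{\operatorname{Var}}
\newcommand\Cov{\operatorname{Cov}}
\newcommand\fin{\hfill$\square$\medskip}
\newtheorem{Theo}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Prop}{Proposition}[section]
{\theorembodyfont{\rmfamily}\newtheorem{Rem}{Remark}}

\title{Mean integrated squared error for linear processes:\\ a general formula and sharp conditions under cyclical long memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}{\bf Abstract}\end{center}

We find an asymptotic equivalent of the mean integrated squared error of the kernel density estimator for linear processes, with no moment assumption and no assumption on the form of the coefficients. This extends the theorem of \cite{OP10} on cyclical long memory. In that setting we remove the restriction $\alpha<1/3$ on the memory parameter and, for kernels of bounded variation, the smoothness assumption on the innovations. The fourth moment assumption is replaced by a tail condition which is necessary and sufficient for the formula to hold for all such kernels and all bandwidths. For heavier, regularly varying tails a new term dominates, and we compute it.

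\section{Introduction}

Stationary models whose spectral density is unbounded near a non zero frequency go back to \cite{Hos81}. They were developed by \cite{Gray89}, \cite{GL95} and \cite{LV00}, among others. Their memory is called cyclical, as opposed to the regular long memory produced by a pole at the origin. The distinction matters for nonlinear statistics. The empirical process is driven by the sum of the observations in the regular case \citep{HH96}, whereas it can be driven by the sum of their squares in the cyclical case \citep{OP03}.

The statistic studied here is the kernel estimator
\[
\tilde f_n(x)=\frac1{nm_n}\sum_{t=1}^nK\Bigl(\frac{x-X_t}{m_n}\Bigr)
\]
of the marginal density $f$ of a linear process
\begin{equation}\label{lin}
X_t=\sum_{k\in\BZ}b_k\xi_{t-k},
\end{equation}
where the $b_k$ are real and the $\xi_k$ are independent copies of a random variable $\xi$. We write $\MISE=\int\BE(\tilde f_n-f)^2$ for its mean integrated squared error, and $\MISE_0$ for the same quantity computed from $n$ independent observations with density $f$. When $\xi$ has a finite variance $\sigma^2$, the covariance function of $(X_t)$ is denoted by $r$.

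The standard cyclical model is the one-sided filter
\begin{equation}\label{filter}
\sum_{k\ge0}b_kz^k=g(z)\prod_{j=-m}^m\bigl(1-e^{i\lambda_j}z\bigr)^{(\alpha_j-1)/2}.
\end{equation}
Here $0=\lambda_0<\dots<\lambda_m<\pi$, $\lambda_{-j}=-\lambda_j$, $\alpha_{-j}=\alpha_j\in(0,1]$ and $\alpha:=\min_j\alpha_j<1$. The function $g$ is analytic in the unit disc with real coefficients, continuous on its closure, and has no zero on the unit circle.

Two formulas for the MISE are known.
\begin{enumerate}
\item For classes of processes with short or regular long memory, \cite{HaHa90} and \cite{Mi97} obtained
\begin{equation}\label{HH}
\MISE\sim\MISE_0+\Var(\overline X_n)\int f'^2 .
\end{equation}
\item For the filter \eqref{filter}, Theorem 3.1 of \cite{OP10} states that
\begin{equation}\label{OP}
\MISE\sim\MISE_0+\frac14\Var\Bigl(\frac1n\sum_{t=1}^nX_t^2\Bigr)\int f''^2 .
\end{equation}
It assumes that $\alpha<\frac13\wedge\frac{\alpha_0}2$, that $K$ is a bounded symmetric density, that $\BE\xi=0$ and $\BE\xi^4<\infty$, and that the characteristic function $\phi$ of $\xi$ satisfies
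\begin{itemize}
\item[\bf{[Z]}] $|\phi(u)|\le C(1+|u|)^{-\delta}$ for some $\delta>0$.
\end{itemize}
\end{enumerate}
We know of no later improvement of \eqref{OP}. Among related results, \cite{HLT95} treat the MISE for functions of Gaussian processes. Pointwise limit distributions of $\tilde f_n$ for linear processes are given by \cite{WM02}, and by \cite{Hon09} when the variance is infinite. \cite{Ku08} expands the mean squared error of a deconvolution estimator under regular long memory and a fourth moment. \cite{Su04} discovered that large innovations can dominate the sums of a bounded function of a long memory moving average even when the variance is finite. We shall meet a mean square version of this phenomenon.

Section 2 gives a single formula for the MISE. Under [Z] it holds for every unconditionally convergent series \eqref{lin} with infinitely many non zero coefficients. When $\BE\xi=0$ and $\BE\xi^4<\infty$, it says that the dependence terms of \eqref{HH} and \eqref{OP} simply add up, whatever the square summable sequence $(b_k)$. In particular \eqref{OP} holds for all $\alpha<\alpha_0/2$.

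Section 3 deals with coefficients of hyperbolic decay, for which [Z] is not needed. Under a finite variance we characterize the validity of the additive formula. For the cyclical filter, the exact condition for \eqref{OP}, written in terms of $r$, is
\[
\BP(|\xi|>x)=o(x^{-p^*}),\qquad p^*=\frac{2+4\alpha}{1+\alpha}\in\Bigl(2,\frac83\Bigr).
\]
For regularly varying tails of index $p<p^*$, $p\ne2$, we obtain a slower rate, with a constant involving the fractional derivative of $f$ of order $p/2$.

\section{Asymptotic MISE for general linear processes}

Throughout the paper $K\in L^1(\BR)\cap L^2(\BR)$, $\int K=1$ and $m_n\to0$. We put $\hat K(u)=\int e^{iux}K(x)\,dx$, and similarly for $f$. The letters $c,C$ denote positive constants, and $\asymp$ means that the ratio of the two sides lies between two such constants. Let $\tau(z)=\max(-1,\min(1,z))$. Our basic assumption is
\begin{itemize}
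\item[\bf{[A]}] $\xi$ is not constant, infinitely many $b_k$ are non zero, and
$\sum_k\bigl\{|\BE\tau(b_k\xi)|+\BE\tau(b_k\xi)^2\bigr\}<\infty$.
\end{itemize}
By the three series theorem, the last condition says that \eqref{lin} converges almost surely in every order of summation. It implies $b=(b_k)\in\ell^2$, because $\tau(b_k\xi)^2\ge\tau(b_k)^2\tau(\xi)^2$. It holds if $\BE\xi=0$ and $\BE|\xi|^q+\sum|b_k|^q<\infty$ for some $q\in[1,2]$, because $|\tau(z)-z|$ and $\tau(z)^2$ are at most $|z|^q$.

Smoothness may come either from the innovations or from the coefficients. Consider the conditions
\begin{itemize}
\item[\bf{[B]}] $b_k=0$ for $k<0$ and, for some $\beta\in(\frac12,1)$ and all $k\ge0$, $N\ge1$,
\[
|b_k|\le C(1+k)^{-\beta},\qquad \sum_{k\ge N}b_k^2\ge cN^{1-2\beta};
\]
\item[\bf{[S]}] either [Z] holds, or [B] holds and $|\hat K(u)|\le C(1+|u|)^{-1}$.
\end{itemize}
The second alternative in [S] allows discrete innovations and any kernel of bounded variation.

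For a sequence $x$ indexed by $\BZ$, let
\[
S_n(x)=\frac1{n^2}\sum_{s,t=1}^nx(t-s)=\frac1n\sum_{|j|<n}\Bigl(1-\frac{|j|}n\Bigr)x(j).
\]
This is the mean of $x$ under a probability on $\BZ$ whose atoms are at most $1/n$. Define
\[
\tilde r(j)=\sum_k\BE\,\tau(b_k\xi)\tau(b_{k+j}\xi),\qquad
\kappa(j)=\sum_k\BE\,\tau(b_k\xi)^2\tau(b_{k+j}\xi)^2,
\]
and
\[
h_n(x)=\sum_{k\in\BZ}\int_\BR\Bigl(\frac1n\sum_{t=1}^n\bigl\{f(z-b_{k+t}x)-f(z)\bigr\}\Bigr)^2dz,\qquad H_n=\BE h_n(\xi).
\]
Finally let $V_n=\int\Var\tilde f_n$, and let $V_n^0$ be its value for independent observations. The bias is not affected by dependence, so $\MISE-V_n=\MISE_0-V_n^0\ge0$.

\begin{Theo}\label{main}
Assume [A] and [S]. Then $X_0$ has a density $f$ with square integrable derivatives of all orders and, as $n\to\infty$,
\begin{equation}\label{general}
\MISE\sim\MISE_0+H_n+\frac12S_n(\tilde r^2)\int f''^2 .
\end{equation}
The same equivalence holds with $V_n,V_n^0$ in place of $\MISE,\MISE_0$. Moreover
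\begin{equation}\label{orderH}
H_n\asymp S_n(\tilde r)+S_n(\kappa).
\end{equation}
\end{Theo}

\begin{Rem}
The last two terms of \eqref{general} involve neither $K$ nor $m_n$. Thus the ceiling that dependence imposes on the rate of a kernel estimator always has the exact order $S_n(\tilde r+\tilde r^2+\kappa)$. The term $H_n$ adds up the effects of the innovations taken one at a time. It corresponds to the first Hoeffding projection, on which the stable limit theorems of \cite{Su04} and \cite{Hon09} are also based. Linearizing $f$ in $h_n$ gives the term of \eqref{HH}, but we shall see that this is not always legitimate.
\end{Rem}

\noindent{\bf Proof.}

\noindent\textit{Notation.} We write $\Theta(u)$ for a function of the form $C(1+|u|)^C$, and $\psi(u)$ for a bounded nonnegative function which decreases faster than every power of $|u|$. They may change from line to line, but never depend on $n$ or on the lag $j$. The terms $o(\cdot)$ do not depend on $u$. Functions of sequences are taken coordinatewise.

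Let $(M_n\zeta)_k=n^{-1}\sum_{t=1}^n\zeta_{k+t}$. Young's inequality gives
\begin{equation}\label{young}
\|M_n\zeta\|_2\le\min\bigl(\|\zeta\|_2,\ n^{-1/2}\|\zeta\|_1\bigr).
\end{equation}
Let $\mathcal H$ be the Hilbert space of random complex sequences with $\BE\|\zeta\|_2^2<\infty$. For $\zeta\in\mathcal H$ put $\gamma_\zeta(j)=\sum_k\BE\zeta_{k+j}\overline{\zeta_k}$, which tends to zero as $|j|\to\infty$, and
\[
N_1(\zeta)=S_n(\gamma_\zeta)^{1/2}=(\BE\|M_n\zeta\|_2^2)^{1/2},\quad
N_2(\zeta)=S_n(|\gamma_\zeta|^2)^{1/4},\quad
\|\zeta\|_*=\sum_k(\BE|\zeta_k|^2)^{1/2}.
\]
Let $L_\zeta:\mathbb C^n\to\mathcal H$ map the $t$-th basis vector to $n^{-1/2}(\zeta_{k+t})_k$. The matrix $L_\zeta^*L_\zeta$ has entries $\gamma_\zeta(t-s)/n$, so $N_2(\zeta)$ is the Schatten $4$-norm of $L_\zeta$. Hence $N_1$ and $N_2$ are seminorms. The Hilbert--Schmidt norm of a product is at most the product of the Schatten $4$-norms \citep[Chapter 2]{Si05}, so that
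\begin{equation}\label{holder}
S_n\bigl(|\gamma_{\zeta+\zeta'}-\gamma_\zeta|^2\bigr)^{1/2}\le N_2(\zeta')\bigl(2N_2(\zeta)+N_2(\zeta')\bigr).
\end{equation}
If $|\zeta_k|\le\zeta'_k$ for all $k$, then $|\gamma_\zeta|\le\gamma_{\zeta'}$ and $N_2(\zeta)\le N_2(\zeta')$. Since $\sum_j|\gamma_\zeta(j)|\le\|\zeta\|_*^2$, we also have
\begin{equation}\label{short}
N_1(\zeta)\le n^{-1/2}\|\zeta\|_*,\qquad N_2(\zeta)\le n^{-1/4}\|\zeta\|_* .
\end{equation}

For $u\in\BR$ put $\phi_k=\phi(ub_k)$, $\Pi_k=\prod_{l\ne k}\phi_l$ and
\[
T_k=\tau(b_k\xi),\qquad w_k=e^{iub_k\xi}-1,\qquad v_k=e^{iub_k\xi}-\phi_k,\qquad \tilde v_k=\Pi_kv_k,\qquad\rho_u=\gamma_v .
\]
Thus $\gamma_T=\tilde r$ and $\gamma_{T^2}=\kappa$. Considering $|z|\le1$ and $|z|>1$ separately, we see that
\begin{equation}\label{elem}
|e^{iuz}-1-iu\tau(z)|\le\Theta(u)\tau(z)^2 .
\end{equation}
With [A], this gives
\begin{equation}\label{sumphi}
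\sum_k|1-\phi_k|\le\Theta(u),\qquad |\rho_u(j)|\le\sum_k(1-|\phi_k|^2)\le\Theta(u).
\end{equation}
Write $\hat f(u)=\prod_k\phi_k$ and $\Gamma_u(j)=\BE e^{iu(X_j-X_0)}-|\hat f(u)|^2$, and define $R_u(j)$ by
\begin{equation}\label{defR}
\Gamma_u(j)=\gamma_{\tilde v}(j)+\tfrac12|\hat f(u)|^2\rho_u(j)^2+R_u(j).
\end{equation}
We use the following lemma, whose proof is postponed. It bounds $R_u(j)$ in terms of $\rho_u(j)$ and of a square summable sequence, so no rate of decay in $j$ is required.

\begin{Lem}\label{rem}
Under [A] and [S], $|\hat f(u)|\le\sup_k|\Pi_k|\le\psi(u)$. There are numbers $\ell_j\in[1,\infty]$ and $e_u(j)\ge0$, with $\sum_je_u(j)^2\le\Theta(u)$, such that
\begin{equation}\label{low}
|R_u(j)|\le\psi(u)\bigl(|\rho_u(j)|^3+|\rho_u(j)|e_u(j)+e_u(j)^2\bigr),\qquad j\ne0,\ |u|\le\ell_j,
\end{equation}
and
\begin{equation}\label{high}
\sum_{j\ne0}\int_{|u|>\ell_j}|\hat K(m_nu)|^2|R_u(j)|\,du=o(1/m_n).
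\end{equation}
\end{Lem}

The first assertion of the theorem follows at once. As in \cite{HaHa90}, Parseval's identity gives
\begin{equation}\label{pars}
V_n=V_n^0+\frac1{2\pi}\int|\hat K(m_nu)|^2S_n(\Gamma_u\mathbf 1_{j\ne0})\,du,
\end{equation}
where
\[
V_n^0=\frac1{2\pi n}\int|\hat K(m_nu)|^2(1-|\hat f(u)|^2)\,du\sim\frac1{nm_n}\int K^2 .
\]
Put $D_n=(nm_n)^{-1}+H_n+S_n(\tilde r^2)$, and note that $1/n=o(D_n)$.

\medskip\noindent\textit{The order of $H_n$.} By Parseval's identity again,
\begin{equation}\label{hG}
h_n(x)=\frac1{2\pi}\int|\hat f(u)|^2G_n(ux)\,du,\qquad G_n(x)=\|M_n(e^{ixb}-1)\|_2^2 .
\end{equation}
Since $M_n$ preserves positivity, \eqref{elem} implies
\begin{equation}\label{Gtau}
\Bigl|G_n(ux)^{1/2}-|u|\,\|M_n\tau(xb)\|_2\Bigr|\le\Theta(u)\|M_n(\tau(xb)^2)\|_2 .
\end{equation}
Choose $u_0>0$ such that $|\hat f|\ge1/2$ on $[0,u_0]$. We have $\int_0^{u_0}(1-\cos uz)\,du\ge c\tau(z)^2$ for all $z$. Taking real parts in the definition of $G_n$, and using the Minkowski and Cauchy--Schwarz inequalities, we get
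\[
c\|M_n(\tau(xb)^2)\|_2\le\int_0^{u_0}G_n(ux)^{1/2}du\le Ch_n(x)^{1/2}.
\]
Integrating \eqref{Gtau} over $[0,u_0]$ then yields $\|M_n\tau(xb)\|_2\le Ch_n(x)^{1/2}$. In the other direction, \eqref{hG} and \eqref{Gtau} bound $h_n$ from above. Hence, uniformly in $n$ and $x$,
\begin{equation}\label{orderh}
h_n(x)\asymp\|M_n\tau(xb)\|_2^2+\|M_n(\tau(xb)^2)\|_2^2 .
\end{equation}
Taking expectations proves \eqref{orderH}. From \eqref{hG} and \eqref{Gtau} we also obtain
\begin{equation}\label{N1w}
H_n=\frac1{2\pi}\int|\hat f(u)|^2N_1(w)^2du,\qquad N_1(w)^2\le\Theta(u)H_n .
\end{equation}

\noindent\textit{The first order term.} We have $\tilde v_k-\hat f(u)w_k=(1-\phi_k)(\Pi_kv_k+\hat f(u))$. Therefore $\|\tilde v-\hat f(u)w\|_*\le\psi(u)$, and \eqref{short} and \eqref{N1w} give
\begin{equation}\label{first}
\bigl|S_n(\gamma_{\tilde v})-|\hat f(u)|^2N_1(w)^2\bigr|\le\psi(u)\bigl(\sqrt{H_n/n}+1/n\bigr)=\psi(u)\,o(D_n).
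\end{equation}

\noindent\textit{The second order term.} The sequence $\kappa$ is nonnegative, and both $\kappa$ and $\tilde r$ vanish at infinity. So for each $\epsilon>0$,
\[
S_n(\kappa^2)+S_n(|\tilde r|^3)\le\epsilon\bigl(S_n(\kappa)+S_n(\tilde r^2)\bigr)+C_\epsilon/n .
\]
By \eqref{orderH}, the left side is $o(D_n)$. Now $|v_k-iuT_k|\le\Theta(u)T_k^2+|1-\phi_k|$. Using \eqref{short} and \eqref{sumphi}, we deduce
\[
N_2(v-iuT)\le\Theta(u)\bigl(S_n(\kappa^2)^{1/4}+n^{-1/4}\bigr)=\Theta(u)\,o(D_n^{1/4}).
\]
As $N_2(T)^4\le D_n$, inequality \eqref{holder} shows that $S_n(|\rho_u-u^2\tilde r|^2)\le\Theta(u)\,o(D_n)$. Since $|\rho_u-u^2\tilde r|\le\Theta(u)$, it follows that
\begin{equation}\label{second}
S_n(|\rho_u|^2)\le\Theta(u)D_n,\qquad
S_n(|\rho_u^2-u^4\tilde r^2|)+S_n(|\rho_u|^3)\le\Theta(u)\,o(D_n).
\end{equation}

\noindent\textit{Conclusion.} We have $S_n(e_u^2)\le\Theta(u)/n$, hence $S_n(|\rho_u|e_u)\le\Theta(u)\sqrt{D_n/n}$. By \eqref{low}, \eqref{high} and \eqref{second}, the contribution of $R_u$ to \eqref{pars} is $o(D_n)$. In the two other terms of \eqref{defR}, restoring the lag $j=0$ changes $S_n$ by at most $\psi(u)/n$. Thus \eqref{first} and \eqref{second} give
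\[
V_n=V_n^0+\frac1{2\pi}\int|\hat K(m_nu)|^2|\hat f(u)|^2\Bigl\{N_1(w)^2+\frac{u^4}2S_n(\tilde r^2)\Bigr\}du+o(D_n).
\]
The braces are bounded by $\Theta(u)D_n$, and $\hat K$ is bounded and continuous with $\hat K(0)=1$. By dominated convergence, replacing $|\hat K(m_nu)|^2$ by $1$ costs $o(D_n)$. In view of \eqref{N1w},
\[
V_n=V_n^0+H_n+\frac12S_n(\tilde r^2)\int f''^2+o(D_n).
\]
The sum of the first three terms is of order $D_n$, which proves the equivalence for $V_n$. Adding the integrated squared bias to both sides gives \eqref{general}.\fin

\noindent{\bf Proof of Lemma \ref{rem}.}
Since $R_u(-j)=\overline{R_u(j)}$, we only consider $j\ge1$, and we take $\ell_j$ and $e_u(j)$ even in $j$. Put
\[
\Delta_k=b_{k+j}-b_k,\qquad\omega_k=\BE v_{k+j}\overline{v_k}=\phi(u\Delta_k)-\phi_{k+j}\overline{\phi_k},\qquad
y_k=\phi_{k+j}\overline{\phi_k}+\theta\omega_k .
\]
For $\theta\in[0,1]$, convexity gives
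\begin{equation}\label{convex}
|y_k|\le\max\bigl(|\phi_{k+j}\phi_k|,|\phi(u\Delta_k)|\bigr)\le1 .
\end{equation}
For a finite set $I$ let $P_I(\theta)=\prod_{k\notin I}y_k$, and let $P=P_\emptyset$. These products are entire functions of $\theta$, by \eqref{sumphi} and because $\sum|\omega_k|<\infty$. We have
\[
P(0)=|\hat f(u)|^2,\qquad P(1)-P(0)=\Gamma_u(j),\qquad P'(0)=\gamma_{\tilde v}(j),\qquad\sum_k\omega_k=\rho_u(j).
\]
We first prove the bound on $\Pi_k$, the estimate \eqref{high}, and
\begin{equation}\label{smooth}
|P_I(\theta)|\le\psi(u)\qquad\text{for }|I|\le3,\ \theta\in[0,1],\ j\ge1,\ |u|\le\ell_j .
\end{equation}

\noindent\textit{The case of [Z].} Take $\ell_j=\infty$, so that \eqref{high} is trivial. As in \cite{GKS96}, we keep a large finite number of factors in each product. This gives the bound on $\Pi_k$, since infinitely many $b_k$ are non zero.

For each integer $d$ there is $c_d>0$ such that, for every $j\ge1$, at least $d$ indices satisfy $|\Delta_k|\ge c_d$. Indeed, for large $j$ we can use $d$ fixed indices with $b_k\ne0$. For each of the finitely many other $j$, infinitely many $\Delta_k$ are non zero, since otherwise $b$ would be eventually periodic in both directions and hence finitely supported. By [Z] and \eqref{convex}, $|y_k|\le C(1+|u\Delta_k|/2)^{-\delta}$. Thus $|P_I(\theta)|\le C_d(1+|u|)^{-\delta(d-3)}$ for all $d\geq 3$, which is \eqref{smooth}.

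\medskip\noindent\textit{The case of [B].} Fix $\chi\in(1,2\beta)$ and take $\ell_j=j^\chi$. We claim that
\begin{equation}\label{diff}
\sum_{k\ge N}\Delta_k^2\ge c\min(1,j/N)^2N^{1-2\beta},\qquad j,N\ge1 .
\end{equation}
Let $d=\lceil AN/j\rceil$. By [B], if the constant $A$ is large enough, the norm of $(b_{k+dj})_{k\ge N}$ in $\ell^2$ is at most half that of $(b_k)_{k\ge N}$. The difference of these sequences then has norm at least $cN^{1/2-\beta}$. It is a sum of $d$ sequences, each of norm at most $(\sum_{k\ge N}\Delta_k^2)^{1/2}$. This proves \eqref{diff}.

As $\xi$ is not constant, there is $x_0>0$ such that $1-|\phi(x)|^2\ge cx^2$ for $|x|\le x_0$. Let $|u|\ge1$ and $N=\lceil C|u|^{1/\beta}\rceil$, with $C$ so large that $|ub_k|\le x_0/2$ for $k\ge N$. For these $k$ we have $|\phi_k|\le e^{-cu^2b_k^2}$ and, by \eqref{convex}, $|y_k|\le e^{-cu^2\Delta_k^2}$. Moreover $u^2\sum_{k\ge N}b_k^2\ge c|u|^{1/\beta}$ and, for $|u|\le\ell_j$,
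\begin{equation}\label{expo}
u^2\sum_{k\ge N}\Delta_k^2\ge c\min(N,j^2/N)\ge c|u|^{\min(1/\beta,\,2/\chi-1/\beta)}.
\end{equation}
The last exponent is positive, and omitting three terms changes these sums by a bounded amount. This gives the bound on $\Pi_k$ and \eqref{smooth}.

For \eqref{high} we use a positivity argument from the theory of concentration functions \citep[see][]{Es68}. Let $Z_j=X_j-X_0$. Then
\[
|\BE e^{iuZ_j}|\le\Psi_j(u):=\exp\Bigl(-\frac12\sum_k\bigl(1-|\phi(u\Delta_k)|^2\bigr)\Bigr).
\]
The general term of the series is at most $\Theta(u)\BE(T_k^2+T_{k+j}^2)$. Hence $\Psi_j$ is a locally uniform limit of compound Poisson characteristic functions, and so is the characteristic function of some random variable $W$. By \eqref{expo}, $\Psi_j\le\psi$ on $[-\ell_j,\ell_j]$. The function $\Lambda(u)=(1-|u|/\ell_j)_+$ has a nonnegative Fourier transform, so for every real $s$,
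\[
\int\Lambda(u-s)\Psi_j(u)\,du=\BE e^{isW}\hat\Lambda(W)\le\BE\hat\Lambda(W)=\int\Lambda\Psi_j\le C.
\]
Thus the integral of $\Psi_j$ over any interval of length $\ell_j$ is bounded uniformly in $j$. Consequently
\[
I_{j,n}:=m_n\int_{|u|>\ell_j}\frac{|\BE e^{iuZ_j}|}{1+m_n^2u^2}\,du\le Cm_n\sum_{l\ge1}\frac1{1+(lm_n\ell_j)^2}\le Cj^{-\chi}.
\]
By a theorem of \cite{Le31}, a convergent series of independent variables has no atom if the product of the largest atoms of its terms is zero. This applies to $Z_j$, since infinitely many $\Delta_k$ are non zero. If $Z_j'$ is an independent copy of $Z_j$, the Cauchy--Schwarz inequality gives, for fixed $j$,
\[
I_{j,n}^2\le\pi\int\frac{|\BE e^{isZ_j/m_n}|^2}{1+s^2}\,ds=\pi^2\,\BE e^{-|Z_j-Z_j'|/m_n}\longrightarrow0 .
\]
As $\chi>1$, dominated convergence shows that $\sum_jI_{j,n}\to0$. Finally $|R_u(j)|\le|\BE e^{iuZ_j}|+\psi(u)$ and $\sum_j\int_{|u|>\ell_j}\psi<\infty$. With the bound on $\hat K$ in [S], this proves \eqref{high}.

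\medskip\noindent\textit{Proof of \eqref{low}.} Put $\mu_k=|1-\phi_k|$ and $d_k=\BE|v_k|^2\le\min(1,2\mu_k)$. Then $|\omega_k|\le\sqrt{d_kd_{k+j}}$ and $|1-y_k|\le2(\mu_k+\mu_{k+j})$ for $\theta\in[0,1]$. Define
\[
e_u(j)=\Bigl(\sum_kd_kd_{k+j}\Bigr)^{1/2}+2\sum_k\bigl(\mu_k\sqrt{d_{k+j}}+\mu_{k+j}\sqrt{d_k}\bigr).
\]
By Young's inequality and \eqref{sumphi}, $\|e_u\|_2\le\sum d_k+4(\sum\mu_k)(\sum d_k)^{1/2}\le\Theta(u)$. Writing $e=e_u(j)$ and $\rho=\rho_u(j)$, we have
\begin{equation}\label{ebound}
\sum_k|\omega_k|^2\le e^2,\qquad\sum_k|\omega_k||1-y_k|\le e .
\end{equation}
Let $\sum^{\ne}$ denote a sum over ordered tuples of distinct indices, and put
\[
\Sigma_d(I)=\sum\nolimits^{\ne}_{k_1,\dots,k_d\notin I}\omega_{k_1}\cdots\omega_{k_d},\qquad\Sigma_0(I)=1 .
\]
With $t_l=\sum_{k\notin I}\omega_k^l$, we have $\Sigma_1=t_1$, $\Sigma_2=t_1^2-t_2$ and $\Sigma_3=t_1^3-3t_1t_2+2t_3$. For $|I|\le3$, \eqref{ebound} gives $|t_1-\rho|\le3e$, $|t_2|\le e^2$ and $|t_3|\le e^3$. Hence
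\[
|\Sigma_d(I)|\le C(|\rho|+e)^d\quad(d\le3),\qquad|\Sigma_2(\emptyset)-\rho^2|\le e^2 .
\]
Differentiating the product gives $P^{(q)}=\sum^{\ne}\omega_{k_1}\cdots\omega_{k_q}P_{\{k_1,\dots,k_q\}}$. Expanding $1=\prod_{k\in I}(y_k+(1-y_k))$ gives $P_I=\sum_{I'\subset I}P_{I'}\prod_{k\in I'}(1-y_k)$. Combining the two identities, we obtain
\[
P^{(q)}=\sum_{l=0}^q\binom ql\sum\nolimits^{\ne}_{k_1,\dots,k_l}P_{\{k_1,\dots,k_l\}}\,\Sigma_{q-l}(\{k_1,\dots,k_l\})\prod_{s=1}^l\omega_{k_s}(1-y_{k_s}),
\]
all the sums being absolutely convergent. For $q\le3$ and $|u|\le\ell_j$, the term of index $l$ is at most $\psi(u)e^l(|\rho|+e)^{q-l}$, by \eqref{smooth} and \eqref{ebound}. Therefore
\[
|P''(0)-P(0)\rho^2|\le\psi(u)\,e(|\rho|+e),\qquad\sup_{[0,1]}|P'''|\le\psi(u)(|\rho|+e)^3 .
\]
Taylor's formula for $P(1)$, together with $e^3\le\Theta(u)e^2$, gives \eqref{low}.\fin

For centred innovations with finite variance, we have $\Var(\overline X_n)=S_n(r)$, and we set
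\[
W_n=\Var(\overline X_n)\int f'^2+\frac12S_n(r^2)\int f''^2 .
\]
The next result determines the innovations for which $W_n$ describes the effect of dependence on the integrated variance for all filters.

\begin{Prop}\label{four}
Let $\BE\xi=0$ and $0<\sigma^2<\infty$.
\begin{enumerate}
\item If $\BE\xi^4<\infty$, then for every $b\in\ell^2$ with infinite support, under [S],
\[
V_n\sim V_n^0+W_n\qquad\text{and}\qquad\MISE\sim\MISE_0+W_n .
\]
Here $\frac12S_n(r^2)$ may be replaced by $\frac14\Var(n^{-1}\sum_{t=1}^nX_t^2)$.
\item If $\BE\xi^4=\infty$ and [Z] holds, there are a one-sided $b\in\ell^2$ with infinite support and bandwidths $m_n\to0$, with $nm_n\to\infty$, such that $\limsup V_n/(V_n^0+W_n)=\infty$.
\end{enumerate}
\end{Prop}

\begin{Rem}
For the filter \eqref{filter}, the spectral density is of order $|\lambda|^{\alpha_0-1}$ near zero. If $\alpha<1/2$, its convolution square is of order $|\lambda|^{2\alpha-1}$ there. Integrating against the Fej\'er kernel gives
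\begin{equation}\label{rates}
S_n(r)\asymp n^{-\alpha_0},\qquad S_n(r^2)\asymp n^{-2\alpha};
\end{equation}
see also \cite{OP03}. So Proposition \ref{four} contains Theorem 3.1 of \cite{OP10} and extends it to every $\alpha<\alpha_0/2$. It also covers the boundary $\alpha=\alpha_0/2$, where the two terms of $W_n$ have the same order if $\alpha_0<1$.
\end{Rem}

\noindent{\bf Proof.}
1. The sequence $\zeta=\xi b$ satisfies $\gamma_\zeta=r$. Since $|w_k-iu\zeta_k|\le u^2b_k^2\xi^2/2$ and $|T_k-\zeta_k|\le b_k^2\xi^2$, we have $\|w-iu\zeta\|_*\le Cu^2$ and $\|T-\zeta\|_*\le C$. By \eqref{short}, \eqref{N1w} and Minkowski's inequality,
\[
\bigl|H_n^{1/2}-\|f'\|_2S_n(r)^{1/2}\bigr|\le Cn^{-1/2},\qquad
\bigl|S_n(\tilde r^2)^{1/4}-S_n(r^2)^{1/4}\bigr|\le Cn^{-1/4}.
\]
As $1/n=o(V_n^0)$, the equivalences follow from Theorem \ref{main}. The last assertion follows from
\[
\Cov(X_0^2,X_j^2)=2r(j)^2+(\BE\xi^4-3\sigma^4)\sum_kb_k^2b_{k+j}^2,
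\]
where the second term is summable in $j$.

2. Choose $x_l\ge l$ such that $\BE[\xi^4;|\xi|\le x_l]\ge l^5$. Let $(|b_k|)_{k\ge0}$ consist of consecutive blocks, the $l$-th having $\lceil x_l^2/l^2\rceil$ terms equal to $1/x_l$. Then $\sum b_k^2\le\sum2/l^2$, and $\sum_k\tau(b_kx)^2\ge x^2/l^2$ for $|x|\le x_l$. Hence
\[
\sum_j\kappa(j)=\BE\Bigl(\sum_k\tau(b_k\xi)^2\Bigr)^2\ge l\qquad\text{for every }l.
\]
By \eqref{orderH}, $nH_n\to\infty$ whatever the signs of the $b_k$.

Choose these signs independently and uniformly. The average of $nS_n(r)$ over the signs is $r(0)$. For $j\ne0$ the average of $r(j)^2$ is $\sigma^4\sum_kb_k^2b_{k+j}^2$, so that of $nS_n(r^2)$ is at most $2r(0)^2$. By Fatou's lemma we can fix the signs so that $\liminf nW_n<\infty$. Take $m_n=(nH_n)^{-1/2}$. Then $m_n\to0$, and $nm_n\to\infty$ because $H_n$ is bounded. Along a subsequence $V_n^0+W_n=o(H_n)$, while $V_n\ge(1-o(1))H_n$ by Theorem \ref{main}.\fin

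\section{Asymptotic MISE under cyclical long memory}

For a given filter, much less than a fourth moment may suffice. We assume [B] in this section. The main example is
\begin{itemize}
\item[\bf{[C]}] $b_k=0$ for $k<0$, and $b_k=k^{-\beta}(a(k)+o(1))$ as $k\to\infty$, where $\beta\in(\frac12,1)$ and $a$ is a real trigonometric polynomial, with arbitrary frequencies, which is not identically zero on $\BZ$.
\end{itemize}
Condition [C] implies [B], because $a^2$ has a positive Ces\`aro mean. If $g$ is analytic in a neighbourhood of the closed unit disc, Darboux's method \citep[Theorem 8.4]{Sz75} shows that the filter \eqref{filter} satisfies [C] with $\beta=(1+\alpha)/2$. The frequencies of $a$ are then the $\lambda_j$ for which $\alpha_j=\alpha$.

Put
\[
Y=|\xi|^{1/\beta},\qquad J_n=\BE\min(Y,Y^2/n),
\]
and, when the variance is finite, $Q_n=\MISE_0+W_n$.

\begin{Theo}\label{finite}
Assume [B], [S], $\BE\xi=0$ and $0<\sigma^2<\infty$. Then $\MISE\asymp Q_n+J_n$, and
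\[
\MISE\sim Q_n\quad\text{if and only if}\quad J_n=o(Q_n).
\]
In particular, consider the filter \eqref{filter} with $\alpha<\alpha_0/2$ and $g$ analytic in a neighbourhood of the closed unit disc. If
\begin{equation}\label{tail}
\BP(|\xi|>x)=o(x^{-p^*})\quad\text{as }x\to\infty,\qquad p^*=\frac{2+4\alpha}{1+\alpha},
\end{equation}
then
\begin{equation}\label{OP2}
\MISE\sim\MISE_0+\frac12S_n(r^2)\int f''^2 .
\end{equation}
Conversely, if \eqref{OP2} holds for one kernel and one bandwidth sequence such that $\MISE_0=O(n^{-2\alpha})$, then \eqref{tail} holds.
\end{Theo}

\begin{Rem}
Formula \eqref{OP2} is \eqref{OP}, written so as to make sense when $\BE\xi^4=\infty$. The requirement $\MISE_0=O(n^{-2\alpha})$ can always be met. Indeed $2\alpha<1$, and a smooth compactly supported kernel of order $s$ with $m_n=n^{-1/(2s+1)}$ gives $\MISE_0=O(n^{-2s/(2s+1)})$. Thus, among centred innovations with finite positive variance, \eqref{tail} characterizes those for which \eqref{OP2} holds for all kernels of bounded variation and all bandwidths.
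\end{Rem}

\noindent{\bf Proof.}
For $x\in\BR$ write $y=|x|^{1/\beta}$. Then
\begin{equation}\label{count}
\sum_k\tau(b_kx)^2\le\sum_k\min(|b_kx|,b_k^2x^2)\le Cy .
\end{equation}
For $y\ge1$ this follows by splitting the sum at $k=y$, and for $y\le1$ from $x^2\le y$. Put $s_n=\|M_nb\|_2$. As $|e^{iz}-1-iz|\le2\min(|z|,z^2)$, inequalities \eqref{young} and \eqref{count} give
\begin{equation}\label{Gb}
G_n(x)\le Cy,\qquad\bigl|G_n(x)^{1/2}-|x|s_n\bigr|\le Cyn^{-1/2}.
\end{equation}
By \eqref{hG} and Minkowski's inequality,
\begin{equation}\label{hb}
h_n(x)\le Cy,\qquad\bigl|h_n(x)^{1/2}-|x|s_n\|f'\|_2\bigr|\le Cyn^{-1/2}.
\end{equation}
Note that \eqref{count}--\eqref{hb} do not use the finiteness of the variance.

We also need a lower bound. By [B] there is an integer $A_0$ such that $\sum_{N\le k<A_0N}b_k^2\ge cN^{1-2\beta}$ for all $N$. For $|x|\ge1$ take $N=\lceil Cy\rceil$, with $C$ such that $|b_kx|\le1$ for $k\ge N$. The restriction of $\tau(xb)^2$ to $[N,A_0N)$ has sum at least $cy$. Its image under $M_n$ has the same sum and at most $Cy+n$ non zero terms. The Cauchy--Schwarz inequality and \eqref{orderh} give $h_n(x)\ge cy^2/(y+n)$. Together with \eqref{hb}, this shows that
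\begin{equation}\label{two}
c\min(y,y^2/n)\le h_n(x)\le C\bigl(x^2s_n^2+\min(y,y^2/n)\bigr),\qquad|x|\ge1 .
\end{equation}

Fix $A\ge1$ and put $\epsilon_A=\BE[\xi^2;|\xi|>A]$. Recall that $\Var(\overline X_n)=\sigma^2s_n^2$ and $1/n=o(Q_n)$. By \eqref{hb},
\[
\BE[h_n(\xi);|\xi|\le A]=(\sigma^2-\epsilon_A)s_n^2\|f'\|_2^2+o(Q_n),
\]
and the event $\{|\xi|\le A\}$ contributes $O(1/n)$ to $J_n$. We use \eqref{two} on the complementary event, and let first $n$ and then $A$ tend to infinity. This gives
\begin{equation}\label{HJ}
cJ_n-o(Q_n)\le H_n-\Var(\overline X_n)\int f'^2\le CJ_n+o(Q_n).
\end{equation}

Next we compare $\tilde r$ with $r$. Let $r_x(j)=\sum_k\tau(b_kx)\tau(b_{k+j}x)$, so that $\tilde r=\BE r_\xi$. By \eqref{count} and Young's inequality,
\[
\sup_j|r_x(j)|\le Cy,\qquad\|r_x-x^2r/\sigma^2\|_2\le2\|xb\|_2\|\tau(xb)-xb\|_1\le C|x|y .
\]
Minkowski's inequality then gives
\[
S_n((\tilde r-r)^2)^{1/2}\le\frac C{\sqrt n}\BE[|\xi|Y;Y\le n]+C\BE[Y;Y>n]+C\BE[\xi^2;Y>n]\,S_n(r^2)^{1/2}.
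\]
The first term is at most $C_An^{-1/2}+C(\epsilon_AJ_n)^{1/2}$, by the Cauchy--Schwarz inequality. The second is at most $CJ_n=o(J_n^{1/2})$, since $\BE Y<\infty$ implies $J_n\to0$. The third is $o(Q_n^{1/2})$. As $A$ is arbitrary,
\begin{equation}\label{rr}
S_n(\tilde r^2)=S_n(r^2)+o(Q_n+J_n).
\end{equation}
Theorem \ref{main}, \eqref{HJ} and \eqref{rr} show that, for large $n$,
\[
(1-o(1))Q_n+cJ_n\le\MISE\le(1+o(1))Q_n+CJ_n .
\]
This proves the first two assertions.

For the filter \eqref{filter} with $\alpha<\alpha_0/2$, \eqref{rates} shows that $Q_n$ is equivalent to the right side of \eqref{OP2} and is of order $\MISE_0+n^{-2\alpha}$. Furthermore
\[
n\BP(Y>n)\le J_n=\frac2n\int_0^ny\,\BP(Y>y)\,dy+\int_n^\infty\BP(Y>y)\,dy .
\]
Since $0<2\alpha<1$, we have $J_n=o(n^{-2\alpha})$ if and only if $\BP(Y>y)=o(y^{-1-2\alpha})$. This is \eqref{tail}, because $p^*=(1+2\alpha)/\beta$.\fin

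We now compute the additional term when the tail is regularly varying. Under [C], the sequence $e^{iza(k)}$ is a uniform limit of trigonometric polynomials in $k$. We can therefore define
\[
\mathcal A(z)=\lim_{N\to\infty}\frac1N\sum_{k=1}^Ne^{iza(k)},\qquad
G(z)=\int_{-1}^\infty\Bigl|\int_{\max(s,0)}^{s+1}\bigl(\mathcal A(zt^{-\beta})-1\bigr)dt\Bigr|^2ds,
\]
and
\[
\nu_p=p\int_0^\infty G(z)z^{-p-1}dz,\qquad\mathcal I_p(f)=\frac1{2\pi}\int|u|^p|\hat f(u)|^2du .
\]

\begin{Theo}\label{heavy}
Assume [C], [S] and $\BE\xi=0$. Suppose that $\BP(|\xi|>x)$ is regularly varying with index $-p$, where $1/\beta<p<2/\beta$, and put $U_n=n\BP(|\xi|>n^\beta)$.
\begin{enumerate}
\item If $p>2$ and $a$ has mean zero, then
\[
\MISE\sim\MISE_0+\Var(\overline X_n)\int f'^2+\frac12S_n(r^2)\int f''^2+\nu_p\,\mathcal I_p(f)\,U_n .
\]
\item If $p<2$, then $\MISE\sim\MISE_0+\nu_p\,\mathcal I_p(f)\,U_n$.
\end{enumerate}
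In both cases $0<\nu_p<\infty$.
\end{Theo}

\begin{Rem}
The functional $\mathcal I_p(f)$ interpolates between $\mathcal I_2(f)=\int f'^2$ and $\mathcal I_4(f)=\int f''^2$. No balance between the two tails of $\xi$ is assumed. The sequence $U_n$ is regularly varying with index $1-p\beta$, so it dominates $n^{-2\alpha}$ when $p<p^*$. For example, take $\alpha=1/4$, $\alpha_0=1$ and $\BP(|\xi|>x)\sim Cx^{-11/5}$. The variance is finite, yet the ceiling rate is $n^{-3/8}$ instead of the rate $n^{-1/2}$ in \eqref{OP2}. For $p=2$, Theorem \ref{main} still applies, but we do not evaluate its terms.
\end{Rem}

\noindent{\bf Proof.}
Condition [A] holds, as is seen by taking $q\in(1/\beta,\min(p,2))$. Splitting $b$ at $k=n$ in \eqref{young} gives $s_n^2\le Cn^{1-2\beta}$. We first show that
\begin{equation}\label{limG}
n^{-1}G_n(n^\beta z_n)\longrightarrow G(z)\qquad\text{whenever }z_n\to z .
\end{equation}
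Let $F_n(t)=\exp(iz_nn^\beta b_{\lfloor nt\rfloor})-1$ and $[s]_n=(\lfloor ns\rfloor+1)/n$. Then
\[
n^{-1}G_n(n^\beta z_n)=\int_\BR\Bigl|\int_{[s]_n}^{[s]_n+1}F_n(t)\,dt\Bigr|^2ds .
\]
The function $F_n$ vanishes for $t<0$, and $|F_n(t)|\le C\min(1,t^{-\beta})$ for $t>0$. By [C],
\[
z_nn^\beta b_{\lfloor nt\rfloor}-zt^{-\beta}a(\lfloor nt\rfloor)\longrightarrow0
\]
uniformly on compact subsets of $(0,\infty)$. On such a set we approximate $t^{-\beta}$ uniformly by step functions, and apply the definition of $\mathcal A$ on each step. Since $a$ is bounded, $\mathcal A$ is Lipschitz, and we obtain for every $s>-1$
\[
\int_{[s]_n}^{[s]_n+1}F_n(t)\,dt\longrightarrow\int_{\max(s,0)}^{s+1}\bigl(\mathcal A(zt^{-\beta})-1\bigr)dt .
\]
For $s<-1$ the limit is zero. These integrals are bounded by $C\min(1,|s|^{-\beta})$, which is square integrable, so \eqref{limG} follows.

Passing to the limit in \eqref{Gb} gives $G(z)\le C|z|^{1/\beta}$ for all $z$, and $G(z)\le Cz^2$ for $|z|\le1$. Hence $\nu_p<\infty$ in case 2. If $a$ has mean zero, then $|\mathcal A(z)-1|\le C\tau(z)^2$, and Young's inequality gives
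\[
G(z)\le\Bigl(\int_0^\infty|\mathcal A(zt^{-\beta})-1|\,dt\Bigr)^2\le C|z|^{2/\beta}.
\]
Hence $\nu_p<\infty$ in case 1. The real part of $\mathcal A-1$ is nonpositive, and it is negative for small non zero arguments because $a^2$ has a positive mean. Thus $\nu_p>0$.

The functions $G_n$, $G$ and $h_n$ are even. By \eqref{hG}, \eqref{Gb}, \eqref{limG} and dominated convergence, $n^{-1}h_n(n^\beta z)$ converges locally uniformly to the continuous function
\[
h(z)=\frac1{2\pi}\int|\hat f(u)|^2G(uz)\,du .
\]
A change of variable gives $\int_0^\infty h(z)pz^{-p-1}dz=\nu_p\mathcal I_p(f)$. Fix $\epsilon\in(0,1)$. Regular variation implies
\begin{equation}\label{mid}
U_n^{-1}\BE\bigl[h_n(\xi);\epsilon n^\beta<|\xi|\le n^\beta/\epsilon\bigr]\longrightarrow\int_\epsilon^{1/\epsilon}h(z)pz^{-p-1}dz .
\end{equation}

For the other values of $\xi$ we use Karamata's theorem \citep[Sections 1.5--1.6]{BGT87}. It states that $\BE[|\xi|^q;|\xi|>x]$ for $0<q<p$, and $\BE[|\xi|^q;|\xi|\le x]$ for $q>p$, are equivalent to $\frac p{|p-q|}x^q\BP(|\xi|>x)$. Put $B_{n,\epsilon}=s_n^2\|f'\|_2^2\,\BE[\xi^2;|\xi|\le\epsilon n^\beta]$. By \eqref{hb}, for large $n$ and with $C$ independent of $\epsilon$,
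\begin{align}
\BE[h_n(\xi);|\xi|>n^\beta/\epsilon]&\le C\BE[Y;|\xi|>n^\beta/\epsilon]\le C\epsilon^{p-1/\beta}U_n,\label{big}\\
\Bigl|\BE[h_n(\xi);|\xi|\le\epsilon n^\beta]^{1/2}-B_{n,\epsilon}^{1/2}\Bigr|^2&\le\frac Cn\BE[Y^2;|\xi|\le\epsilon n^\beta]\le C\epsilon^{2/\beta-p}U_n .\label{small}
\end{align}

If $p>2$, then $B_{n,\epsilon}\sim\Var(\overline X_n)\int f'^2$. Letting $n\to\infty$ and then $\epsilon\to0$ in \eqref{mid}--\eqref{small}, we obtain
\[
H_n\sim\Var(\overline X_n)\int f'^2+\nu_p\mathcal I_p(f)U_n .
\]
Karamata's theorem also gives $J_n=O(U_n)$. Case 1 now follows from \eqref{rr} and Theorem \ref{main}.

If $p<2$, then $B_{n,\epsilon}\le C\epsilon^{2-p}U_n$ for large $n$, and the same argument gives $H_n\sim\nu_p\mathcal I_p(f)U_n$. It remains to check that $S_n(\tilde r^2)=o(U_n)$. For $j\ge1$ we have $\sum_k|b_kb_{k+j}|\le Cj^{1-2\beta}$. With \eqref{count}, this gives for every $q\in(1/\beta,p)$
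\[
|\tilde r(j)|\le C\BE\min\bigl(Y,Y^{2\beta}j^{1-2\beta}\bigr)\le Cj^{1-q\beta}\,\BE|\xi|^q .
\]
Thus $S_n(\tilde r^2)=O(n^{-\eta})$ for every $\eta<\min(1,2(p\beta-1))$. Since $0<p\beta-1<1$, we can choose $\eta>p\beta-1$, and then $n^{-\eta}=o(U_n)$. Theorem \ref{main} gives case 2.\fin

\end{document}
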